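# On max-k-sums and maxima of k-sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

The max-$k$-sum of $n$ vectors in a space ordered by a cone is defined by a conic program, and it dominates every sum of $k$ of the vectors. We ask whether it is the maximum of these sums, as it is for scalars. For $2\le k\le n-2$, this holds for all data only if the cone is simplicial. Measuring both from the average $k$-sum, we find their worst ratio exactly over all cones, and to within a factor $\sqrt2$ over symmetric cones, where it has order $\min\{k,n-k,\sqrt n\}$ and equals $\sqrt{n-1}$ if $n=2k$. For positive semidefinite $d\times d$ data, the worst ratio of the traces has order $\min\{k,\,n/k,\,d/(1+\ln d)\}$, and the ratio is at most $9/8$ if one $k$-sum dominates the others.

## 1 Introduction

Given vectors $y_1,\dots,y_n$ in a finite-dimensional real vector space $E$ and an integer $1\le k\le n-1$, we call
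$$y_K:=\sum_{i\in K}y_i,\qquad |K|=k,$$
their *$k$-sums*. Suppose $E$ is ordered by a closed pointed convex cone $\mathcal K$ with nonempty interior, and fix $v$ in the interior of the dual cone $\mathcal K^*$. Todd [15] considers the dual problems
$$(P)\qquad \mu:=\min\Big\{\big\langle v,kx+\sum_i z_i\big\rangle:\ x+z_i\succeq y_i,\ z_i\succeq0\text{ for all }i\Big\}$$
and
$$(D)\qquad \max\Big\{\sum_i\langle u_i,y_i\rangle:\ \sum_iu_i=kv,\ 0\preceq^*u_i\preceq^*v\text{ for all }i\Big\}.$$
He shows that both have optimal solutions with value $\mu$, and defines the max-$k$-sum $M^k((y_i))$ as the set of vectors $kx+\sum_iz_i$ arising from optimal solutions to $(P)$. Each such vector dominates all the $k$-sums, and there is just one if $\mathcal K$ is symmetric [15, Theorems 2(f) and 3]. The case $k=1$ gives the maximum of a family of vectors: its upper bounds that minimize $\langle v,\cdot\rangle$.

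For scalars, the max-$k$-sum is by definition the maximum of the $k$-sums. The latter also makes sense in $E$, where it is the optimal set $M^1((y_K))$ of
$$(N)\qquad \nu:=\min\{\langle v,x\rangle:\ x\succeq y_K\text{ whenever }|K|=k\}.$$
We would like to know whether the two notions still agree, and if not, how far apart they can be. Since $(P)$ has $2n$ cone constraints and $(N)$ has $\binom nk$, this also asks what is lost by using $(P)$ to protect against an unknown choice of $k$ of the vectors.

Let $\alpha:=\frac kn\sum_i\langle v,y_i\rangle$ be the value of the average $k$-sum, so that $\alpha\le\nu\le\mu$. For arbitrary data we seek the least $\theta$ with
$$\mu-\alpha\le\theta\,(\nu-\alpha),\tag{1}$$
a comparison that is invariant under translation. By symmetry we can take $k\le n/2$. Over all cones, the answer is $k(n-1)/(n-k)$. Our main result locates the answer for symmetric cones between two explicit numbers whose ratio is at most $\sqrt2$. It has order $\min\{k,\sqrt n\}$, is asymptotic to $k$ if $k=o(\sqrt n)$, and is exactly $\sqrt{n-1}$ if $n=2k$. For positive semidefinite data we also study the ratio $\mu/\nu$.

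The closest earlier work concerns other polytopes. If the $k$-sums are replaced by all signed sums, we obtain the matrix cube problem of Ben-Tal and Nemirovski [3]; see also Helton et al. [12]. For Hermitian matrices, the least $\theta$ in (1) is the dilation constant of the hypersimplex
$$\Delta:=\Big\{q\in[0,1]^n:\sum_iq_i=k\Big\}$$
about its center. The general bounds on such constants in Davidson et al. [7], Fritz, Netzer, and Thom [11], and Passer, Shalit, and Solel [14] are linear in the dimension of the polytope, here $n-1$. The last two papers show that only simplices have constant one. The constant is found for $\ell_p$-balls in [14], which covers the octahedron $n=4$, $k=2$. Other polytopes are studied by Bluhm, Nechita, and Schmidt [5], and products of simplices by Bluhm et al. [4] and Designolle and Farkas [9]. We know of no earlier determination of the constant, or of its order of growth, for the remaining hypersimplices with $2\le k\le n-2$.

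Section 2 treats general cones and Section 3 symmetric cones. In Section 4 the data are required to lie in the cone. Throughout, $p:=k/n$, the letter $K$ denotes a $k$-subset of $\{1,\dots,n\}$, and $\mathbb E$ denotes expectation.

## 2 Comparing the two notions in a general cone

We begin with a small instance in which the $k$-sums have a largest element, but the max-$k$-sum is something else.

**Example.** Take $2\times2$ real symmetric matrices with the Löwner order, $v=I$, $k=2$, and
$$y_1=\begin{bmatrix}4&0\\0&12\end{bmatrix},\quad y_2=\begin{bmatrix}12&0\\0&4\end{bmatrix},\quad y_3=\begin{bmatrix}3&3\\3&3\end{bmatrix},\quad y_4=\begin{bmatrix}3&-3\\-3&3\end{bmatrix}.$$
Each of $y_1,y_2$ dominates each of $y_3,y_4$, so $y_1+y_2=16I$ dominates every 2-sum. Now $x=6I$, $z_1=\operatorname{diag}(0,6)$, $z_2=\operatorname{diag}(6,0)$, $z_3=z_4=0$ is feasible in $(P)$, and $(u_i)=(z_1,z_2,y_3,y_4)/6$ is feasible in $(D)$. Both have value 36. Hence $M^2((y_i))=\{18I\}$. □

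Two reductions will be useful. First, adding $\eta\in E$ to every $y_i$ adds $k\langle v,\eta\rangle$ to each of $\alpha$, $\nu$, and $\mu$. In proving (1) we can therefore assume that the data are *centered*: $\sum_iy_i=0$, so that $\alpha=0$. Second, for centered data, $\mu$ and $\nu$ are unchanged if we replace $k$ by $n-k$ and $(y_i)$ by $(-y_i)$. To see this, substitute $v-u_i$ for $u_i$ in $(D)$ and complement the sets in $(N)$.

**Proposition 1** *Let $k\le n/2$. The least $\theta$ for which (1) holds for all $\mathcal K$, $v$, and $(y_i)$ is $k(n-1)/(n-k)$.*

**Proof:** Let the data be centered and let $x$ solve $(N)$. Averaging $x\succeq y_K$ over the sets containing $i$ gives
$$x\succeq y_i+\frac{k-1}{n-1}\sum_{j\ne i}y_j=\frac{n-k}{n-1}\,y_i.$$
Thus $\frac{n-1}{n-k}x$, with all $z_i=0$, is feasible in $(P)$, and (1) follows.

For the converse, take $E=\mathbf R^n$, $v=\mathbf 1/k$, and
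$$\mathcal K=\{x:\ 0\le x_i\le\langle v,x\rangle\text{ for all }i\}.$$
Let $u_i$ be the $i$th coordinate vector and $y_i:=u_i-\mathbf 1/n$. These data are centered, and $(u_i)$ is feasible in $(D)$ with value $n-1$. For $x:=(1-p)\mathbf 1$, the vector $x-y_K$ is the indicator of the complement of $K$, which lies in $\mathcal K$ since $n-k\ge k$. Hence $\nu\le(n-k)/k$. □

Recall that a cone is *simplicial* if it is generated by a basis of $E$.

**Proposition 2** *Fix $\mathcal K$, $v$, $n$, and $k$. Then $\mu=\nu$ for all data if and only if $k\in\{1,n-1\}$ or $\mathcal K$ is simplicial.*

**Proof:** The cases $k=1$ and $k=n-1$ follow from Proposition 1 and the second reduction. For a simplicial cone, $(P)$ and $(N)$ split into scalar problems.

Conversely, suppose $2\le k\le n-2$ and $\mu=\nu$ for all data. Given $c,c'\in E$, let $a$ minimize $\langle v,\cdot\rangle$ over their common upper bounds, and let $a'$ be any common upper bound. Let $y_1,\dots,y_k$ be $a,a',\dots,a'$, and let $y_{k+1},\dots,y_n$ be $c,c',\dots,c'$. Then $y_1+\dots+y_k$ dominates every $k$-sum. If $(x,(z_i))$ solves $(P)$, we have
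$$0=\mu-\nu=\sum_{i\le k}\langle v,x+z_i-y_i\rangle+\sum_{i>k}\langle v,z_i\rangle.$$
All the vectors paired with $v$ here lie in $\mathcal K$, so they vanish. Thus $x$ dominates $c$ and $c'$ and is dominated by $a$ and $a'$. The choice of $a$ forces $x=a$, so $a\preceq a'$.

It follows that every pair has a least upper bound. By Yudin's theorem (see [1]), a closed cone that makes a finite-dimensional space a lattice is simplicial. □

This proposition can also be deduced from the theorem of Aubrun et al. [2] that the minimal and maximal tensor products of two cones differ unless one of them is simplicial.

## 3 Symmetric cones

Now let $\mathcal K$ be the cone of squares of a Euclidean Jordan algebra with unit $e$; see Faraut and Korányi [10]. We identify $E^*$ with $E$ by the trace inner product. There is a self-adjoint automorphism of $\mathcal K$ taking $e$ to $v$, and applying it to the data reduces all our problems to the case $v=e$.

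Assume $n\ge3$ and $k\le n/2$, and put
$$\kappa:=\frac{(n-2k)^2}{k(n-k)},\qquad \kappa':=\frac{n-1}{n-2}\,\kappa.$$
Define positive numbers $\theta_-$ and $\theta_+$ by
$$\theta_-^2+\frac\kappa2\,\theta_-=\frac{n^2}{2(n-k)}-1,\qquad\qquad \theta_+^2+\kappa'\theta_+=n-1.\tag{2}$$

### 3.1 Rounding a dual solution

In the scalar case, any $(u_i)$ feasible in $(D)$ is the vector of marginals of a probability distribution on $k$-subsets. We show that this remains true, with probabilities taking values in $\mathcal K$, after $(u_i)$ is shrunk towards $(pe)$ by the factor $\theta_+$.

We build the probabilities from squares of affine functions of the $u_i$'s. This device is familiar in the joint measurement of quantum observables, where it is the first level of the sum-of-squares hierarchy described in [9]. We also need a correction term, since the $u_i$'s need not be idempotents.

Let $K$ be a uniformly random $k$-subset, and write $\mathbb E_l$ for expectation conditional on $l\in K$.

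**Proposition 3** *If $0\preceq u_i\preceq e$ for all $i$ and $\sum_iu_i=ke$, then there are elements $W_K\in\mathcal K$ with $\mathbb EW_K=e$ and*
$$p\,\mathbb E_lW_K=pe+\frac{u_l-pe}{\theta_+}\quad\text{for all }l.\tag{3}$$

**Proof:** Set
$$a_i:=u_i-pe,\qquad r_i:=u_i-u_i^2,\qquad s:=\sum_ia_i^2,\qquad r:=\sum_ir_i,$$
and write $a_K$ and $r_K$ for the corresponding $k$-sums. Then $\sum_ia_i=0$, and $r_i\succeq0$ because the eigenvalues of $u_i$ lie in $[0,1]$. Moreover,
$$a_i^2+r_i=p(1-p)e+(1-2p)a_i,\qquad s+r=np(1-p)e.\tag{4}$$

Given $l\in K$, one specified further index lies in $K$ with probability $\pi_1:=\frac{k-1}{n-1}$, and two do with probability $\pi_2:=\pi_1\frac{k-2}{n-2}$. Since $\sum_{i\ne l}a_i=-a_l$, we have $\mathbb E_la_K=(1-\pi_1)a_l$. For the same reason, the sum of the products $a_i\circ a_j$ over ordered pairs of distinct indices other than $l$ is $2a_l^2-s$. Hence
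$$\mathbb E_l(a_K)^2=(1-2\pi_1)a_l^2+\pi_1(s-a_l^2)+\pi_2(2a_l^2-s)=\beta_1a_l^2+\beta_2s,$$
where
$$\beta_1:=\frac{(n-k)(n-2k)}{(n-1)(n-2)},\qquad\beta_2:=\frac{(n-k)(k-1)}{(n-1)(n-2)}.$$

Our correction term is
$$C_K:=\frac{n-2k}{n-2}\,r_K+\frac{k(k-1)}{(n-1)(n-2)}\,r\ \succeq\ 0.$$
From $\mathbb E_lr_K=(1-\pi_1)r_l+\pi_1r$ we obtain $\mathbb E_lC_K=\beta_1r_l+\beta_2r$, with the same coefficients as before. Therefore (4) removes all the quadratic terms:
$$\mathbb E_l\big[(a_K)^2+C_K\big]=(\beta_1+n\beta_2)\,p(1-p)\,e+\beta_1(1-2p)\,a_l.$$

Let $\tau:=\frac{k(n-k)}{n(n-1)}$. Direct substitution gives
$$(\beta_1+n\beta_2)p(1-p)=(n-1)\tau^2,\qquad\beta_1(1-2p)=\frac{\tau^2\kappa'}p,\qquad1-\pi_1=\frac\tau p.$$
Thus
$$\mathbb E_l\big[(a_K+\tau\theta_+e)^2+C_K\big]=\tau^2\Big[(n-1+\theta_+^2)\,e+\frac{\kappa'+2\theta_+}{p}\,a_l\Big].$$
By (2), $\kappa'+2\theta_+=(n-1+\theta_+^2)/\theta_+$. It follows that
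$$W_K:=\frac{(a_K+\tau\theta_+e)^2+C_K}{\tau^2(n-1+\theta_+^2)}$$
lies in $\mathcal K$ and satisfies (3). Summing (3) over $l$ gives $k\,\mathbb EW_K=ke$. □

No associativity was used in expanding the squares, so the argument covers the exceptional cone as well.

### 3.2 A family of bad instances

Our lower bound places a regular simplex in a second-order cone, translates it along the axis, and pads it with zeros. To pass to matrices we use anticommuting involutions, as is done for the cube in [14]. Padding with zeros also occurs in the extremal examples of [4].

**Proposition 4** *Suppose (1) holds, with some $\theta\ge1$, for all data in all second-order cone orders, or for all real symmetric matrices, or for all complex Hermitian matrices. Then $\theta\ge\theta_-$.*

**Proof:** Let $m:=2k-1$ and $\delta:=1-2p$. Choose unit vectors $w_1,\dots,w_{2k}\in\mathbf R^m$ with pairwise inner products $-1/m$. They sum to zero, and a sum of $j$ of them has squared norm $j(2k-j)/m$.

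Order $\mathbf R^{1+m}$ by the second-order cone, with the standard inner product and $v=e=(1;0)$. For a real parameter $t$, let
$$y_i:=(t;w_i)\quad(i\le2k),\qquad y_i:=0\quad(i>2k).$$
Then $\alpha=k(1-\delta)t$. Taking $u_i=\frac12(1;w_i)$ for $i\le2k$ and $u_i=0$ otherwise shows that $\mu\ge k(1+t)$.

If $K$ contains $k+h$ of the first $2k$ indices, then the largest eigenvalue of $y_K$ is
$$kt+ht+\sqrt{(k^2-h^2)/m}\ \le\ kt+k\sqrt{t^2+1/m},$$
by the Cauchy–Schwarz inequality. Using this multiple of $e$ in $(N)$, we see that $\nu$ is at most the right-hand side. So (1) implies
$$1-\delta(\theta-1)t\le\theta\sqrt{t^2+1/m}\quad\text{for all }t.$$

Choose $t=-\delta(\theta-1)/m$. With $Q:=1+\delta^2(\theta-1)^2/m$, the inequality reads $Q\le\theta\sqrt{Q/m}$, or
$$\theta^2\ge2k-1+\delta^2(\theta-1)^2.$$
Collecting terms and dividing by $1-\delta^2=4k(n-k)/n^2$ yields
$$\theta^2+\frac\kappa2\theta\ge\frac{n^2}{2(n-k)}-1,$$
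so that $\theta\ge\theta_-$.

For matrices, take pairwise anticommuting traceless real symmetric matrices $\Gamma_1,\dots,\Gamma_m$ with $\Gamma_j^2=I$. These exist in order $2^m$. The map $(t;w)\mapsto tI+\sum_jw^j\Gamma_j$, where the $w^j$ are the coordinates of $w$, preserves the eigenvalues $t\pm\|w\|$. It also takes the standard inner product to the normalized trace inner product. Hence it carries the data and both feasible solutions to real symmetric matrices without changing their values. These matrices serve in the Hermitian case too. □

Combining the two propositions gives our main result.

**Theorem 1** *Let $n\ge3$ and $1\le k\le n/2$. Consider any one of the following classes, with no bound on the dimension: all symmetric cones, the second-order cones, the real semidefinite cones, or the complex semidefinite cones. Let $\theta^*$ be the least $\theta$ for which (1) holds for every cone in the class, every $v$, and all $y_1,\dots,y_n\in E$. Then*

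*a) $\theta_-\le\theta^*\le\theta_+\le\sqrt2\,\theta_-$;*

*b) $\theta^*=\sqrt{n-1}$ if $n=2k$;*

*c) $\frac12\min\{k,\sqrt{n-1}\}\le\theta^*\le\min\{2k,\sqrt{n-1}\}$;*

*d) $\theta^*/k\to1$ as $k^2/n\to0$.*

**Proof:** Let the data be centered, let $(u_i)$ solve $(D)$, and let $x$ solve $(N)$. With $W_K$ from Proposition 3,
$$\nu=\mathbb E\langle W_K,x\rangle\ge\mathbb E\langle W_K,y_K\rangle=\sum_l\langle p\,\mathbb E_lW_K,y_l\rangle=\frac\mu{\theta_+}.$$
Hence $\theta^*\le\theta_+$. Also $\theta^*\ge1$, since $\mu\ge\nu>\alpha$ unless all $k$-sums are equal. So Proposition 4 gives $\theta^*\ge\theta_-$. Next,
$$2\theta_-^2+\kappa\theta_-=\frac{n^2}{n-k}-2\ge n+k-2\ge n-1.\tag{5}$$
As $\sqrt2\kappa'\ge\kappa$, comparison with (2) shows that $\sqrt2\,\theta_-\ge\theta_+$. This proves (a).

If $n=2k$, then $\kappa=0$ and $\theta_-=\theta_+=\sqrt{n-1}$, which is (b).

Since $\kappa\le(n-1)/k$, inequality (5) implies
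$$\frac{2(\theta^*)^2}{n-1}+\frac{\theta^*}k\ge1.$$
One of these two terms is at least $1/2$, which gives the lower bound in (c). The upper bound follows from (2) and Proposition 1. Finally, the last display, the bound $\theta^*\le2k$, and Proposition 1 give
$$1-\frac{8k^2}{n-1}\le\frac{\theta^*}k\le\frac{n-1}{n-k},$$
and hence (d). □

We can now explain the connection with dilations. For $d\times d$ Hermitian matrices and $v=I$, the feasible region of $(D)$ is level $d$ of the maximal matrix convex set over $\Delta$, and $\mu$ is its support function. Level $d$ of the minimal matrix convex set consists of the tuples $(\sum_{K\ni i}P_K)_i$ with $P_K\succeq0$ and $\sum_KP_K=I$ [14, Section 1.2]. By the duality of $(P)$ and $(D)$ for maxima, its support function is $\nu$. Thus $\theta^*$ is the least factor by which the minimal set must be expanded about $(pI)$ to contain the maximal one at every level. In particular, the central hypersimplex has dilation constant $\sqrt{n-1}$, the same as a cube of its dimension.

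## 4 Data in the cone

When all the $y_i$'s lie in $\mathcal K$, it is natural to compare $\mu$ with $\nu$ directly. Two bounds hold in any cone:
$$\mu\le k\nu,\qquad\mu\le\frac nk\,\alpha\le\frac nk\,\nu.\tag{6}$$
For the first, a solution to $(N)$ dominates every $y_i$, so it is feasible in $(P)$ with all $z_i=0$. For the second, take $x=0$ and $z_i=y_i$. The same factor $\min\{k,n/k\}$ appears in the analysis of a relaxation of sparse principal component analysis by Li and Xie [13].

### 4.1 When there is a largest $k$-sum

The example in Section 2 has $\mu/\nu=9/8$. We show that this is the worst possible among instances of its kind, whatever $n$, $k$, and the dimension may be.

**Theorem 2** *Let $\mathcal K$ be symmetric and $y_1,\dots,y_n\in\mathcal K$. If one $k$-sum dominates all the others, then $\mu\le\frac98\nu$. Equality occurs for $2\times2$ real symmetric matrices with $n=4$ and $k=2$.*

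**Proof:** Let $y_K$ be the largest $k$-sum, so that $\nu=\langle v,y_K\rangle$. Exchanging two indices shows that $y_i\succeq y_j$ for $i\in K$ and $j\notin K$. By adding $\epsilon e$ to the data and letting $\epsilon\downarrow0$, we may assume that all the $y_i$'s are interior to $\mathcal K$.

It suffices to find a feasible solution to $(P)$ with $kx+\sum_iz_i=\frac98y_K$. The existence of such a solution is invariant under automorphisms of $\mathcal K$. Let $w:=(\frac1k\sum_{i\in K}y_i^{-1})^{1/2}$. Its quadratic representation $Q_w$ (for matrices, $y\mapsto wyw$) is an automorphism, and $(Q_wy)^{-1}=Q_w^{-1}y^{-1}$ [10]. After applying it, we may assume
$$\sum_{i\in K}y_i^{-1}=ke.$$

Inversion reverses the order on the interior of $\mathcal K$. So for $j\notin K$ we have $y_j^{-1}\succeq y_i^{-1}$ for all $i\in K$. Averaging gives $y_j^{-1}\succeq e$, and hence $y_j\preceq e$. Now take $x:=e$, $z_j:=0$ for $j\notin K$, and
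$$z_i:=\tfrac98y_i+\tfrac12y_i^{-1}-\tfrac32e\qquad(i\in K).$$
For $t>0$ we have the identities
$$\frac{9t}8+\frac1{2t}-\frac32=\frac{(3t-2)^2}{8t}=t-1+\frac{(t-2)^2}{8t}.$$
Applied to the eigenvalues of $y_i$, they show that $z_i\succeq0$ and $x+z_i\succeq y_i$. Finally,
$$kx+\sum_iz_i=ke+\tfrac98y_K+\tfrac k2e-\tfrac{3k}2e=\tfrac98y_K.$$
□

### 4.2 Positive semidefinite matrices of a given order

Let $E$ be the space of real symmetric or complex Hermitian $d\times d$ matrices, with $v=I$. Let $\rho(n,k,d)$ be the supremum of $\mu/\nu$ over positive semidefinite data that are not all zero.

As in [3], we reduce to scalars by means of a Gaussian vector. Let $g$ be a standard real or complex Gaussian vector, according to the case, with $\mathbb Egg^*=I$, and let $\zeta$ be distributed like one of its coordinates. We favor the index $i$ when $g$ has an unusually large component along an eigenvector of $u_i$. A rule of this type gives the threshold of order $(\ln d)/d$ for projective quantum measurements in Wiseman, Jones, and Doherty [16]. The additional difficulty here is to select each index at most once, and at most $k$ indices in all, for every $g$.

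**Proposition 5** *For $t>0$, let $\chi(s):=\max\{0,1-|s-t-1|\}$ and $\sigma:=(d\,\mathbb E\chi(|\zeta|)^2)^{1/2}$. For positive semidefinite data,*
$$\nu\ \ge\ \mathbb E\,M^k(g^*y_1g,\dots,g^*y_ng)\ \ge\ \frac{t^2}d\Big(\frac\sigma{\sigma+t+5}\Big)^2\mu.$$

**Proof:** If $x$ solves $(N)$, then $g^*xg\ge g^*y_Kg$ for all $K$. Taking expectations gives the first inequality.

Let $(u_i)$ solve $(D)$, and write $u_i=\sum_j\lambda_{ij}\phi_{ij}\phi_{ij}^*$, where $(\phi_{ij})_j$ is an orthonormal basis and $0\le\lambda_{ij}\le1$. Define
$$f_{ij}(g):=\chi(|\phi_{ij}^*g|)^2,\qquad F_i:=\Big(\sum_jf_{ij}\Big)^{1/2},\qquad F_0:=\Big(\frac1k\sum_{i,j}\lambda_{ij}f_{ij}\Big)^{1/2}.$$
Since $\chi$ is 1-Lipschitz and $\sum_iu_i=kI$, the triangle inequality gives
$$|F_0(g)-F_0(h)|^2\le\frac1k\sum_{i,j}\lambda_{ij}|\phi_{ij}^*(g-h)|^2=\|g-h\|^2.$$
Similarly, each $F_i$ is 1-Lipschitz. All these functions have second moment $\sigma^2$, and by the Gaussian Poincaré inequality [6] they have variance at most one. Hence $H_i:=\max\{F_0,F_i\}$ is 1-Lipschitz, with $\mathbb EH_i\le\sigma+2$.

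Let $g_{ij}$ be the projection of $g$ onto the orthogonal complement of $\phi_{ij}$, and set
$$D_{ij}:=H_i(g_{ij})+t+2,\qquad q_i:=\sum_j\frac{\lambda_{ij}f_{ij}(g)}{D_{ij}^2}.$$
Then $D_{ij}$ is independent of $\phi_{ij}^*g$, and
$$\mathbb ED_{ij}\le\mathbb EH_i+\mathbb E|\zeta|+t+2\le\sigma+t+5.$$
Whenever $f_{ij}(g)\ne0$, we have $\|g-g_{ij}\|\le t+2$, and so $D_{ij}\ge H_i(g)$. Comparing $D_{ij}$ with $F_i(g)$ gives $q_i\le1$, and comparing it with $F_0(g)$ gives $\sum_iq_i\le k$. As the scalars $g^*y_ig$ are nonnegative, their max-$k$-sum is at least $\sum_iq_i\,g^*y_ig$.

Fix $i$ and $j$, write $g=\zeta\phi_{ij}+g_{ij}$, and expand $g^*y_ig$. The weight $f_{ij}/D_{ij}^2$ is even in $\zeta$, so the cross term has weighted expectation zero. The term $g_{ij}^*y_ig_{ij}$ is nonnegative, and $|\zeta|\ge t$ wherever the weight is nonzero. By independence and Jensen's inequality,
$$\mathbb E\Big[\frac{f_{ij}}{D_{ij}^2}\,g^*y_ig\Big]\ \ge\ t^2\,\mathbb E[f_{ij}]\,\mathbb E[D_{ij}^{-2}]\;\phi_{ij}^*y_i\phi_{ij}\ \ge\ \frac{t^2\sigma^2}{d(\sigma+t+5)^2}\,\phi_{ij}^*y_i\phi_{ij}.$$
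We multiply by $\lambda_{ij}$ and sum, noting that $\sum_{i,j}\lambda_{ij}\phi_{ij}^*y_i\phi_{ij}=\mu$. □

This estimate and (6) together determine the order of $\rho$. Let $L:=2\ln d$ in the real case and $L:=\ln d$ in the complex case.

**Theorem 3** *a) As $d\to\infty$, $\ \sup_{n,k}\rho(n,k,d)=(1+o(1))\,d/L$.*

*b) There are absolute constants $c,C>0$ such that, for all $d\ge1$ and $1\le k\le n-1$,*
$$c\min\Big\{k,\frac nk,\frac d{1+\ln d}\Big\}\le\rho(n,k,d)\le C\min\Big\{k,\frac nk,\frac d{1+\ln d}\Big\}.$$

**Proof:** Fix $0<\epsilon<1$ and take $t^2=(1-\epsilon)L$ in Proposition 5. The Gaussian density gives
$$\sigma^2\ge\frac d4\Pr\big(t+\tfrac12\le|\zeta|\le t+\tfrac32\big)=d^{\,\epsilon+o(1)}.$$
Hence $\sigma/(\sigma+t+5)\to1$, and letting $\epsilon\downarrow0$ proves the upper bound in (a). For each fixed $d$, the proposition with $t=1$ bounds $\rho$ independently of $n$ and $k$. With (6), this proves the upper bound in (b).

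For the lower bounds we use orthogonal projections $y_i$ that sum to $kI$. Then $u_i=y_i$ is feasible in $(D)$, so $\mu\ge kd$. If $\Lambda:=\max_K\lambda_{\max}(y_K)$, then $\nu\le d\Lambda$. Therefore
$$\mu/\nu\ge k/\Lambda.\tag{7}$$

For (a), let $d\ge2$, $n=kd$, and $y_i=\phi_i\phi_i^*$, where the $\phi_i$'s are the vectors of $k$ independent uniformly random orthonormal bases. For any unit vector $\psi$ and any $K$,
$$\frac dk\,\psi^*y_K\psi\le L+\frac1k\sum_{i=1}^n\big(d|\phi_i^*\psi|^2-L\big)_+.$$
The last term is an average of $k$ independent, identically distributed, uniformly Lipschitz functions on the unit sphere. As $k\to\infty$ it converges almost surely, uniformly in $\psi$, to
$$d\,\mathbb E\big(d|\phi_1^*\psi|^2-L\big)_+\le d\,\mathbb E\big(|\zeta|^2-L\big)_+\le2.$$
Here the first inequality is Jensen's, since $\|g\|^2$ has mean $d$ and is independent of $g/\|g\|$. The second uses $\Pr(|\zeta|^2>s)\le\exp(-s/2)$ in the real case and $\Pr(|\zeta|^2>s)=\exp(-s)$ in the complex case. By (7), $\sup_{n,k}\rho\ge d/(L+2)$.

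For (b), real examples suffice. Let $b:=\min\{\lfloor n/k\rfloor,d\}$ and $r:=\lceil d/b\rceil$. Take independent standard real Gaussian $d\times d$ matrices with polar decompositions $G_s=O_sS_s$, $s=1,\dots,k$. Split the columns of each orthogonal factor $O_s$ into $b$ groups of size at most $r$. Let the $y_i$'s be the projections onto the spans of these $kb$ groups, followed by zeros. Then
$$\sqrt\Lambda=\max_K\|O_K\|,$$
where $K$ runs over the choices of $k$ groups and $O_K$ is the matrix formed from their columns. Define $G_K$ in the same way.

By orthogonal invariance, $S_s$ is independent of $O_s$ and $\mathbb ES_s=\gamma I$ for some $\gamma$. From $\mathbb E\operatorname{trace}S_s^2=d^2$, $\mathbb E\operatorname{trace}S_s^4=d^2(2d+1)$, and Hölder's inequality, we get $\gamma\ge d/\sqrt{2d+1}\ge\sqrt{d/3}$.

We use two standard Gaussian estimates. A standard $d\times h$ Gaussian matrix has expected norm at most $\sqrt d+\sqrt h$ [8]. The expected maximum of $N$ 1-Lipschitz functions of a standard Gaussian vector exceeds their largest mean by at most $\sqrt{2\ln N}$ [6]. Since $\ln\binom{kb}k\le k(1+\ln d)$, Jensen's inequality conditional on the $O_s$'s yields
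$$\gamma\,\mathbb E\sqrt\Lambda\le\mathbb E\max_K\|G_K\|\le\sqrt d+\sqrt{kr}+\sqrt{2k(1+\ln d)}.$$
Also $r/d\le1/b+1/d\le2k/n+2/d$. So for some realization,
$$\frac\Lambda k\le9\Big(\frac1k+\frac rd+\frac{2(1+\ln d)}d\Big)\le9\Big(\frac1k+\frac{2k}n+\frac{4(1+\ln d)}d\Big).$$
Now (7) gives the lower bound in (b), with $c=1/63$. □

### 4.3 Final notes

When $n=2k\ge4$, Theorem 1 also gives the exact worst ratio for data lying in a symmetric cone of unrestricted dimension. By (6) we have $\alpha\ge\mu/2$, so (1) with $\theta=\sqrt{n-1}$ implies
$$\mu\le\frac{2\nu}{1+1/\sqrt{n-1}}.$$
The data of Proposition 4 with $t=1$ attain this bound, since they have $\mu\ge2k$ and $\nu\le k+k/\sqrt{n-1}$.

We have not found the exact value of $\theta^*$ for $2\le k<n/2$. The ratio $\theta_+/\theta_-$ tends to $\sqrt2$ when $\sqrt n\ll k\ll n$, and it would be interesting to know whether the padded simplices of Section 3.2 are asymptotically the worst instances in that range.
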